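# Delay Minimization in Small Cell Networks with Arbitrary SNRs and Monotone Rates: A Popularity Dichotomy for Large Catalogs

Claude

*Autonomous unpublished manuscript*

***Abstract*—Small cells that cache the same file can transmit it jointly. For the resulting allocation problem, Ricardo, Tuholukova, Neglia, and Spyropoulos approximate the delay *saving* when all SNRs are equal and the transmission time is convex. We approximate the delay itself, for any topology, any SNRs, and any transmission time that is non-increasing in the aggregate SNR. Fix a summable popularity law with tail sums $Q(n)$, and consider catalogs that are large relative to the storage within a user's reach. Assuming NP ⊄ BPP, a randomized polynomial-time constant-factor approximation exists if and only if $Q(n)/Q(2n)$ is bounded. For Zipf exponent $\alpha>1$ and a catalog more than twice that storage, we achieve expected ratio $125\,\alpha^\alpha$, and every ratio below $\alpha^\alpha$ is NP-hard. The hard instances have backhaul-dominated delays. The same method approximates the saving within a constant for every fixed positive Zipf exponent. Finally, for $\alpha>1$ and such catalogs, the worst-case gap between a network and its full-coverage benchmark is $\Theta(\log^{\alpha-1}\Delta)$, where $\Delta$ bounds the number of cells covering a user.**

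***Index Terms*—Edge caching, CoMP, joint transmission, approximation algorithms, hardness of approximation.**

## I. Introduction

In a dense cellular network, a user equipment (UE) is often within range of several base stations (BSs) with caches. Storing different files at these BSs avoids backhaul transfers. Storing the same file enables Coordinated Multi-Point (CoMP) joint transmissions, which raise the Signal-to-Noise Ratio (SNR). Ricardo et al. [1] formulate this trade-off as an average delay minimization problem and prove a $\frac12$-approximation guarantee for a greedy algorithm.

That guarantee has three limitations. First, it concerns the saving relative to empty caches. When caches are effective, half of the optimal saving can mean many times the optimal delay. Second, it needs equal SNRs, since the saving is otherwise not submodular. Third, it needs a convex transmission time, whereas a table of discrete rates gives a step function.

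This paper determines when all three limitations can be removed. For large catalogs, the existence of a constant-factor approximation depends only on the tail of the popularity law.

### A. Related Work

The FemtoCaching framework [2] treats the saving without joint transmissions. It gives ratio $\frac12$ in general and $1-(1-1/\Delta)^\Delta$ for identical links. Joint transmissions were added in [3], [1]. With equal SNRs, the saving is a concave coverage function, and tight ratios for such functions are known [4]. These results need submodularity and give no multiplicative bound on the delay.

Constant factors for access cost are known when costs form a metric and a single cache serves each request [5]. Neither condition holds here. The online policies of [6], [1] allow unequal SNRs, but their optimality is asymptotic and rests on modeling approximations. We know of no earlier polynomial-time constant-factor guarantee for the model of [1] with arbitrary SNRs.

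We borrow several techniques. Configuration linear programs (LPs) with approximate knapsack separation were used for caching in [7]. Setting aside saturated variables and studying the residual demand is the idea behind knapsack-cover inequalities [8]. The closest precedent for our rounding is [9], which applies a linear kernel to an LP solution of generalized min-sum set cover before sampling. There, mass moves to later time slots; here, it moves to more popular files. Our hard topologies come from Feige's coverage reduction [10], in the symmetric form used for the domatic number [11].

### B. Paper Contribution and Organization

Our contributions are the following:

- We prove a rounding lemma for the CoMP delay. Up to a constant factor, it bounds the probability of missing a deadline as tightly as one can bound the probability of an ordinary cache miss.
- We obtain an algorithm whose delay ratio depends only on the popularity tail. It also gives a constant saving ratio for each fixed Zipf exponent.
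- For large catalogs, we prove that the tail condition is necessary unless NP ⊆ BPP. For Zipf exponents $\alpha>1$, our delay ratio is optimal up to a universal constant.
- For the same Zipf laws, we determine how far a network can be from the full-coverage scenario of [1].

Section II describes the model and Section III the algorithm. Section IV contains the lower bounds, and Section V treats full coverage. Section VI concludes. The longer proofs are in the appendices.

## II. System Model and Operation

We use the model of [1], with a more general transmission time. There are BSs $[B]$, UEs $[U]$, and equal-size files $[F]$. Each BS stores at most $C\ge1$ files. A request comes from a uniformly random UE and is for file $f$ with probability $p_f$, where $p_1\ge\dots\ge p_F>0$. *Zipf popularity* with exponent $\alpha$ means $p_f\propto f^{-\alpha}$.

UE $u$ has an arbitrary nonempty set $I_u$ of neighboring BSs, with SNRs $G_u^{(b)}>0$. We write

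$$G_u(S)=\sum_{b\in S}G_u^{(b)},\qquad \Delta=\max_u|I_u|,\qquad N=\Delta C,\qquad T(n)=\sum_{f>n}p_f .$$

Thus $N$ bounds the storage within reach of one UE.

A transmission with aggregate SNR $x$ takes time $t(x)\ge0$. We require only that $t$ is non-increasing, finite at every link SNR, and infinite at $0$. The *Shannon model* is $t(x)=M/(W\log_2(1+x))$, for file size $M$ and bandwidth $W$. The *homogeneous regime* is the Shannon model with all link SNRs equal to some $g$.

Suppose that the BSs in $S\subseteq I_u$ hold the requested file. They either transmit at once, or wait a backhaul delay $d_B\ge0$ for one more BS to fetch the file and join them. As in [1, Eq. (3)], the delay is

$$d_u(S)=\min\Big\{t(G_u(S)),\ d_B+\min_{b\in I_u}t\big(G_u(S\cup\{b\})\big)\Big\}.\tag{1}$$

It is non-increasing in $S$. Under an allocation $X$, let $J_{u,f}(X)$ be the set of neighbors of $u$ that store $f$.

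We treat the data and the values of $t$ as rationals computable in polynomial time. Logarithms and Zipf weights are understood to be evaluated to sufficient precision.

## III. Approximating Static Cache Allocations

We consider two objectives over feasible allocations.

**Problem 1** (Average Delay). Minimize $\bar d(X)=\frac1U\sum_{u,f}p_f\,d_u(J_{u,f}(X))$.

**Problem 2** (Average Saving). Maximize $\bar s(X)=\bar d(\emptyset)-\bar d(X)$.

They have the same optimal solutions, and we denote one by $X^{\rm OPT}$. The algorithm GreedyAD of [1] repeatedly adds the feasible copy that reduces the delay most.

**Proposition III.1.** *For every Zipf exponent $\alpha>1$, the ratio of GreedyAD for Problem 1 is unbounded. This holds in the Shannon model with one UE, two SNR values, and $F>2N$.*

The proof is in Appendix I-A.

Our algorithm starts from a relaxation in which each pair $(u,f)$ chooses a distribution over the subsets of $I_u$:

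$$\begin{aligned}\text{minimize}\quad&\frac1U\sum_{u,f,S}p_f\,d_u(S)\,z_{u,f,S}\\ \text{subject to}\quad&\sum_S z_{u,f,S}=1,\quad \sum_{S\ni b}z_{u,f,S}\le x_{b,f},\quad\sum_f x_{b,f}\le C,\quad x,z\ge0.\end{aligned}\tag{2}$$

**Lemma III.2.** *In time polynomial in the input size and $1/\varepsilon$, one can find a solution of (2) with $C$ replaced by $(1+\varepsilon)C$ and with cost at most $\bar d(X^{\rm OPT})$.*

The proof is in Appendix I-B.

Sampling directly from $x$ can miss a very popular file with constant probability. It can also fail to bring together the BSs needed for a joint transmission. We therefore first transfer space toward more popular files. A *kernel* is an array $w(f|j)\ge0$ with $\sum_f w(f|j)\le1/(1+\varepsilon)$ for every $j$.

**Algorithm 1: PromoteAD**

*Input:* an instance, $0<\varepsilon\le\min\{\frac1{50},\frac1{2N}\}$, and a kernel $w$.

1. Compute $(x,z)$ by Lemma III.2.
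2. Set $\mu_{b,f}=\sum_j w(f|j)\,x_{b,j}$.
3. Independently at each BS $b$, draw at most $C$ files so that file $f$ is included with probability $\min\{1,\mu_{b,f}\}$.

Step 3 is possible because the probabilities at each BS sum to at most $C$. Lay them out as consecutive intervals, and select the intervals hit by a uniformly shifted integer grid [12, Fact 1].

The next lemma takes the place of submodularity.

**Lemma III.3.** *Fix a UE $u$ and a deadline $\ell$. Give weights $\omega_S\ge0$, of total $\tau$, to sets $S\subseteq I_u$ with $d_u(S)\le\ell$. Let $J$ contain each $b\in I_u$ independently with probability at least $\min\{1,\sum_{S\ni b}\omega_S\}$. Then*

$$\Pr[d_u(J)>\ell]\le41\,e^{-\tau}.$$

The proof is in Appendix I-C. The bound is optimal up to the constant: if the weight is spread over many singletons, then $J$ is empty with probability close to $e^{-\tau}$.

To apply the lemma, fix $u$ and $0\le\ell<d_u(\emptyset)$, and define

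$$y_j=\sum_{S:\,d_u(S)\le\ell}z_{u,j,S},\qquad m=\sum_jp_j(1-y_j),\qquad\tau_f=\sum_jw(f|j)\,y_j.$$

Here $m$ is the probability that the LP solution misses the deadline. Let $e_f$ be the probability that PromoteAD misses it for file $f$. Lemma III.3, with $\omega_S=\sum_jw(f|j)z_{u,j,S}$, gives

$$e_f\le41\,e^{-\tau_f}.\tag{3}$$

Every set that meets the deadline is nonempty, so

$$\sum_jy_j\le\sum_{b\in I_u}\sum_jx_{b,j}\le N+\tfrac12.\tag{4}$$

An expected delay is the integral over $\ell$ of the probability of exceeding $\ell$. Hence PromoteAD has expected ratio at most $\rho$ whenever

$$\sum_fp_fe_f\le\rho\,m\quad\text{for all }u\text{ and }\ell<d_u(\emptyset).\tag{5}$$

**Theorem III.4.** *For any topology, SNRs, backhaul delay, and non-increasing $t$, PromoteAD with a suitable kernel has the following expected ratios for Problem 1.*

*(a) If $F>N$ and $\kappa=\max_{1\le n\le N}T(\lfloor n/2\rfloor)/T(n)$, the ratio is at most*

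$$A(\kappa)=2\kappa^2+82\sum_{i\ge2}\kappa^{i+1}e^{-2^{i/2}/12}<\infty.$$

*(b) For Zipf popularity with $\alpha>1$ and $F>2N$, the ratio is at most $125\,\alpha^\alpha$.*

*(c) For Zipf popularity with $\alpha>1$, $F>N+2$, and any $s\in(0,1]$, the ratio is at most*

$$(1+\varepsilon)^{\alpha-1}\,\frac{41^s\,s^{1-\alpha}\,\alpha^\alpha}{1-((N+2)/F)^{\alpha-1}}.$$

The proof is in Appendix I-D.

*Remark 1.* The simulations of [1] use $\alpha=1.2$, $F=10^6$, $C=100$, and $\Delta\le10$. With $s=1/20$, part (c) gives a ratio below $3.65$, whatever the SNRs, rate table, and backhaul delay.

For the saving, no condition on the catalog size is needed. For $0<\gamma\le1$, define

$$w_\gamma(f|j)=\frac{\gamma}{1+\varepsilon}\,f^{\gamma-1}j^{-\gamma}\ \text{ if }f\le j,\qquad w_\gamma(f|j)=0\ \text{ otherwise}.\tag{6}$$

This is a kernel because $\sum_{f\le j}f^{\gamma-1}\le j^\gamma/\gamma$.

**Theorem III.5.** *Suppose that $p_ff^\gamma$ is non-increasing in $f$, where $0<\gamma\le1$. Take the better of PromoteAD with kernel $w_\gamma$ and full replication of the $C$ most popular files. Its expected saving is at least $\frac{\gamma}{16}\bar s(X^{\rm OPT})$. For Zipf exponent $\alpha>0$, one can take $\gamma=\min\{\alpha,1\}$.*

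*Proof.* The saving of $u$ is the integral, over $d_u(I_u)\le\ell<d_u(\emptyset)$, of the probability of meeting deadline $\ell$. Fix such an $\ell$. Full replication meets it with probability at least $p_1$.

Let $n+1$ be the first file with $\tau_{n+1}<\ln82$, and let $n=F$ if there is none. Put $P=p_1+\dots+p_n$. By (3), PromoteAD meets the deadline with probability at least $P/2$. If $n<F$, then

$$\sum_{j>n}p_jy_j\le p_{n+1}(n+1)^\gamma\sum_{j>n}y_jj^{-\gamma}=\frac{1+\varepsilon}{\gamma}(n+1)p_{n+1}\tau_{n+1}\le\frac{4.5}{\gamma}(P+p_1).$$

In all cases, $\sum_jp_jy_j\le\frac{11}{\gamma}\cdot\frac P2+\frac{4.5}{\gamma}p_1$. Integrate over $\ell$ and average over $u$. The LP saving is then at most $15.5/\gamma$ times the larger of the two expected savings. ∎

## IV. Limits of Approximation

Let $\operatorname{miss}(X)$ be the probability that no neighbor stores the requested file. In the homogeneous regime,

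$$d_B\operatorname{miss}(X)\le\bar d(X)\le d_B\operatorname{miss}(X)+t(g).\tag{7}$$

A gap in the miss probability therefore becomes a gap in the delay once $d_B/t(g)$ is large enough.

We need the following form of the constructions in [10], [11]. A proof is included in Appendix II-A.

**Lemma IV.1.** *For every $\delta\in(0,1)$ there is an integer $k$ such that, for topologies in which every UE has exactly $k$ neighbors, it is NP-hard to distinguish between:*

- *YES: the BSs can be partitioned into $k$ classes, each covering all UEs.*
- *NO: for every $x$, every set containing a fraction $x$ of the BSs leaves at least a fraction $e^{-kx}-\delta$ of the UEs uncovered.*

On these topologies $N=kC$. In the YES case, give each class its own block of $C$ files among the $N$ most popular. This achieves

$$\operatorname{miss}(X)=T(N).\tag{8}$$

In the NO case, take any allocation, and let $r_f$ be $k$ times the fraction of BSs that store $f$. Then

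$$\sum_fr_f\le N,\qquad\operatorname{miss}(X)\ge\sum_fp_f\,(e^{-r_f}-\delta)_+.\tag{9}$$

A *popularity law* is a positive, non-increasing, summable sequence $(q_f)_{f\ge1}$, with tail sums $Q(n)=\sum_{f>n}q_f$. A *large-catalog instance* of this law has $p\propto(q_1,\dots,q_F)$ and $Q(F)\le Q(N)/2$.

**Theorem IV.2.** *Assume NP ⊄ BPP and fix a popularity law. On its large-catalog instances, Problem 1 has a randomized polynomial-time algorithm with constant expected ratio if and only if*

$$\sup_{n\ge1}\frac{Q(n)}{Q(2n)}<\infty.$$

*Sufficiency holds for arbitrary SNRs and non-increasing $t$. Necessity holds already in the homogeneous regime, with $d_B$ part of the input.*

*Proof.* For $n\le N$, the tail $T(n)$ is proportional to $Q(n)-Q(F)\in[Q(n)/2,Q(n)]$. If the supremum is $D<\infty$, then $\kappa\le2\max\{D^2,Q(0)/Q(1)\}$, and Theorem III.4(a) applies.

Suppose that the supremum is infinite. Apply Lemma IV.1 with $\delta=e^{-4}/2$. For $n\ge k$, take $C=\lceil2n/k\rceil$, so that $2n\le N\le4n$. Choose $F$ with $Q(F)\le Q(N)/2$.

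In (9), at most $n$ files have $r_f>4$. Hence every allocation in the NO case has miss probability at least $\delta T(n)$. By (8), the gap between the two cases is at least $\delta Q(n)/(2Q(2n))$, which exceeds any given constant for a suitable fixed $n$.

By (7), every constant ratio is NP-hard. A randomized algorithm with constant expected ratio would, by Markov's inequality and repetition, place NP in BPP. ∎

For example, power laws admit a constant factor. Geometric and stretched-exponential laws do not.

**Theorem IV.3.** *For Zipf popularity with $\alpha>1$, it is NP-hard to approximate Problem 1 within any constant smaller than $\alpha^\alpha$. This holds in the homogeneous regime, with $F>2N$ and a sufficiently large constant $d_B/t(g)$.*

The proof is in Appendix II-B. Together with Theorem III.4(b), it places the best ratio between $\alpha^\alpha$ and $125\,\alpha^\alpha$, unless NP ⊆ BPP.

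## V. Case Study: Distance from Full Coverage

The full-coverage scenario of [1, Section IV] is a homogeneous network in which every UE reaches every BS. It can be solved exactly, and [1] uses it as a guide for general networks. We now measure how accurate this guide is.

Let $d_u^*$ be the smallest average delay that $u$ could obtain if the allocation were chosen for $u$ alone. In the homogeneous regime, this is the full-coverage optimum with $|I_u|$ BSs. The *full-coverage benchmark* is $d^{\rm FC}=\frac1U\sum_ud_u^*$, and clearly $d^{\rm FC}\le\bar d(X^{\rm OPT})$.

**Theorem V.1.** *Consider Zipf popularity with $\alpha>1$ and $F>2N$. All implied constants depend only on $\alpha$.*

*(a) Let $L=2(1+\ln\Delta)$. Let the BSs act independently, each storing file $f\le N$ with probability $\min\{1,C/(Lf)\}$. This rule is feasible. For arbitrary SNRs and non-increasing $t$, it gives every UE $u$ expected delay $O(L^{\alpha-1})\,d_u^*$.*

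*(b) For every power of two $\Delta\ge256$, there is a homogeneous network with $\bar d(X^{\rm OPT})=\Omega(\log^{\alpha-1}\Delta)\,d^{\rm FC}$.*

*(c) For the same $\Delta$, there is a homogeneous network on which every random allocation with the same file marginals at all BSs has expected delay $\Omega(\log^{\alpha-1}\Delta)\,\bar d(X^{\rm OPT})$.*

The proof is in Appendix III. Part (b) shows that comparison with full coverage cannot prove a constant ratio. Part (c) shows that a constant ratio requires treating BSs differently, as PromoteAD does.

## VI. Discussion and Conclusions

For large catalogs, and assuming NP ⊄ BPP, the popularity tail decides whether the average delay has a constant-factor approximation. Unequal SNRs and discrete rates do not change the answer. For Zipf exponents above one, they change the best ratio by at most a universal constant.

The results have limits. The algorithm is centralized and static. The NP-hardness proofs use general coverage graphs and backhaul-dominated delays, so geometric networks may be easier. We do not determine the exact constant in front of $\alpha^\alpha$, and we claim no optimality for Theorem III.5.

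## References

[1] G. I. Ricardo, A. Tuholukova, G. Neglia, and T. Spyropoulos, "Caching policies for delay minimization in small cell networks with coordinated multi-point joint transmissions," *IEEE/ACM Trans. Netw.*, 2021.

[2] K. Shanmugam, N. Golrezaei, A. G. Dimakis, A. F. Molisch, and G. Caire, "FemtoCaching: Wireless content delivery through distributed caching helpers," *IEEE Trans. Inf. Theory*, vol. 59, no. 12, 2013.

[3] A. Tuholukova, G. Neglia, and T. Spyropoulos, "Optimal cache allocation for femto helpers with joint transmission capabilities," in *IEEE ICC*, 2017.

[4] S. Barman, O. Fawzi, and P. Fermé, "Tight approximation guarantees for concave coverage problems," in *STACS*, 2021.

[5] I. Baev, R. Rajaraman, and C. Swamy, "Approximation algorithms for data placement problems," *SIAM J. Comput.*, vol. 38, no. 4, 2008.

[6] G. Neglia, E. Leonardi, G. I. Ricardo, and T. Spyropoulos, "A Swiss army knife for caching in small cell networks," arXiv:1912.10149.

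[7] L. Fleischer, M. X. Goemans, V. S. Mirrokni, and M. Sviridenko, "Tight approximation algorithms for maximum general assignment problems," in *SODA*, 2006.

[8] R. D. Carr, L. Fleischer, V. J. Leung, and C. A. Phillips, "Strengthening integrality gaps for capacitated network design and covering problems," in *SODA*, 2000.

[9] N. Bansal, J. Batra, M. Farhadi, and P. Tetali, "Improved approximations for min sum vertex cover and generalized min sum set cover," in *SODA*, 2021.

[10] U. Feige, "A threshold of ln n for approximating set cover," *J. ACM*, vol. 45, no. 4, 1998.

[11] U. Feige, M. M. Halldórsson, G. Kortsarz, and A. Srinivasan, "Approximating the domatic number," *SIAM J. Comput.*, vol. 32, no. 1, 2002.

[12] B. Błaszczyszyn and A. Giovanidis, "Optimal geographic caching in cellular networks," in *IEEE ICC*, 2015.

[13] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

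[14] R. Raz, "A parallel repetition theorem," *SIAM J. Comput.*, vol. 27, no. 3, 1998.

## Appendix I: Proofs for Section III

### A. Proof of Proposition III.1

Take $C=1$, one macro BS with SNR $G$, and $n^2$ small BSs with SNR $g=1/n$. Choose any $F>2N$. Set $d_B=t(g)-t(G)$, so that a miss costs $t(g)$. We fix $n$ and take $G$ sufficiently large.

GreedyAD first places file 1 at the macro BS. Suppose that $i$ small BSs have also received file 1. Another copy gains

$$p_1\big[t(G+ig)-t(G+(i+1)g)\big].$$

A first copy of another file gains at most $p_2[t(G)-t(G+g)]$. The ratio of the two brackets tends to 1 as $G\to\infty$, and $p_1>p_2$. Thus GreedyAD stores file 1 everywhere, and its delay is at least $(1-p_1)t(g)$.

Storing each of the top $n$ files at $n$ small BSs gives delay at most

$$t(1)+T(n)\,t(g)=\big(\log_2(1+1/n)+T(n)\big)\,t(g).$$

The coefficient tends to 0 as $n\to\infty$, while $1-p_1$ stays bounded away from 0. ∎

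### B. Proof of Lemma III.2

Let $c_{u,f}(S)=p_fd_u(S)/U$. With capacity $C'$, the dual of (2) maximizes $\sum a_{u,f}-C'\sum\eta_b$ subject to

$$a_{u,f}\le c_{u,f}(S)+\sum_{b\in S}\pi_{u,f,b},\qquad\sum_u\pi_{u,f,b}\le\eta_b,\qquad\pi,\eta\ge0.$$

Fix $(u,f)$ and its prices $\pi$. We build a polynomial list of sets such that every $S'\subseteq I_u$ has a listed $S$ with

$$d_u(S)\le d_u(S'),\qquad\pi(S)\le(1+\varepsilon)\pi(S').\tag{10}$$

List the empty set. Next, enumerate the BS outside $S'$ that fetches the file in (1), if any, and the largest price $P$ in $S'$. Exclude that BS and all BSs priced above $P$. If $P=0$, list the set of all remaining BSs. Otherwise, round prices down to multiples of $\varepsilon P/\Delta$. For each rounded total, list a set of maximum aggregate SNR, found by the knapsack dynamic program. The set with the same rounded total as $S'$ satisfies (10).

Let $v^*\le\bar d(X^{\rm OPT})$ be the value of (2). For a target $v$, run the ellipsoid method [13] on the dual with $C'=(1+\varepsilon)C$ and objective at least $v$. At each query point, test the explicit constraints and those of the listed sets.

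If a point passes, (10) shows that $(a,(1+\varepsilon)\pi,(1+\varepsilon)\eta)$ is dual feasible. Its objective for capacity $C$ is at least $v$, so $v\le v^*$.

Otherwise, the method returns polynomially many constraints that exclude objective $v$. Keep only the corresponding primal variables $z$, together with those of the empty sets. By duality, this restricted LP with capacity $(1+\varepsilon)C$ has value below $v$.

Both $v^*$ and every restricted optimum are rationals of polynomial length. Polynomially many bisection steps on $v$ therefore give a restricted LP of value at most $v^*$, which we solve. ∎

### C. Proof of Lemma III.3

We first treat a single threshold on the aggregate SNR.

**Lemma I.1.** *Let $g_b>0$ and $\theta>0$. Give weights $\omega_S\ge0$, of total $\tau$, to sets with $g(S)\ge\theta$. Suppose that $\mu_b=\sum_{S\ni b}\omega_S\le1$ for every $b$. If $J$ contains each $b$ independently with probability $\mu_b$, then*

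$$\Pr[g(J)<\theta]\le(4+4e)\,e^{-\tau}.$$

*Proof.* Scale so that $\theta=1$. Call $b$ *strong* if $g_b>1/2$, and *weak* otherwise. Let $n(S)$ count the strong members of $S$, and let $Y$ be the total SNR of the weak members of $J$. For $0<r\le1/2$, put

$$\phi_r(S)=\sum_{b\in S,\ b\text{ weak}}\big(1-2^{-g_b/r}\big).$$

Markov's inequality for $2^{-Y/r}$, together with independence, gives

$$\Pr[Y<y]\le2^{y/r}\exp\Big(-\sum_S\omega_S\phi_r(S)\Big).\tag{11}$$

We use two facts about sets with $g(S)\ge1$.

1. If $n(S)=0$, then $\phi_r(S)\ge1$. Indeed, $1-2^{-x/r}\ge1-4^{-x}\ge x$ on $[0,1/2]$.
2. If the weak members of $S$ have total SNR at least $r$, then $\phi_r(S)\ge1/2$. This follows from subadditivity of $1-2^{-x/r}$.

The event $g(J)<1$ requires that $J$ have at most one strong member.

*Case (I): no strong member.* The probability that $J$ has no strong member is at most $\exp(-\sum_S\omega_Sn(S))$, and this event is independent of $Y$. Fact 1 gives $n(S)+\phi_{1/2}(S)\ge1$. By (11) with $y=1$ and $r=1/2$, this case contributes at most $4e^{-\tau}$.

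*Case (II): one strong member.* Number the strong elements with $g_b<1$ as $1,2,\dots$ in non-decreasing order of SNR. Put $r_i=1-g_i$ and $M_i=\mu_1+\dots+\mu_i$. We claim that every set with $g(S)\ge1$ satisfies

$$n(S)+\phi_{r_i}(S)\ge1+\tfrac12|S\cap[i]|.\tag{12}$$

For $n(S)=0$, this is Fact 1. For $n(S)\ge2$, it follows from $n(S)\ge1+n(S)/2$. For $n(S)=1$, it is immediate unless the strong member is some $j\le i$. In that case the weak members have total SNR at least $r_j\ge r_i$, and Fact 2 applies.

The probability that $i$ is the only strong member of $J$ is at most $\mu_ie^{\mu_i}\exp(-\sum_S\omega_Sn(S))$. Failure also requires $Y<r_i$. By (11), (12), and $\mu_i\le1$, the joint probability is at most $2e\,\mu_ie^{-M_i/2}e^{-\tau}$. Finally,

$$\sum_i\mu_ie^{-M_i/2}\le\int_0^\infty e^{-x/2}dx=2.$$

So this case contributes at most $4e\cdot e^{-\tau}$. ∎

We now prove Lemma III.3, and may assume $\tau>1$. Let $Z$ be the set of BSs with $\sum_{S\ni b}\omega_S\ge1$. Then $Z\subseteq J$ with probability one. If $Z=I_u$, the deadline is met.

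Otherwise, let $a$ be a BS of largest SNR in $I_u\setminus Z$. Discard the weighted sets that contain $a$. Since $a\notin Z$, the remaining weight exceeds $\tau-1$.

Put $I'=I_u\setminus(Z\cup\{a\})$. For $A\subseteq I'$, the best BS to add to $Z\cup A$ in (1) is $a$. Hence $d_u(Z\cup A)$ is a non-increasing function of the single number $G_u(A)$.

Let $\theta$ be the minimum of $G_u(S\setminus Z)$ over the remaining sets. Each of them satisfies $d_u(Z\cup S)\le\ell$. Thus $G_u(J\cap I')\ge\theta$ implies $d_u(J)\le\ell$.

If $\theta=0$, we are done. Otherwise, apply Lemma I.1 to the sets $S\setminus Z$, noting that larger inclusion probabilities only help. The failure probability is at most $(4+4e)e^{1-\tau}<41e^{-\tau}$. ∎

### D. Proof of Theorem III.4

We fix $u$ and $\ell$ and verify (5).

*Part (a).* Use the kernel $w_{1/2}$ from (6). It satisfies $w(f|j)\ge1/(3\sqrt{fj})$ for $f\le j$.

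By (4), $m\ge T(N)-p_{N+1}/2\ge T(N)/2$. So the smallest $n\ge0$ with $T(n)\le2m$ is at most $N$. If $n=0$, then $m\ge1/2$ and (5) is immediate.

Otherwise, put $p'_j=\min\{p_j,p_n\}$. Then

$$\sum_jp'_j\ge T(n-1)>2m\ge2\sum_jp'_j(1-y_j).$$

The vector $p'$ is a nonnegative combination of the indicator vectors of prefixes $[n']$ with $n'\ge n$. Therefore some $n'\ge n$ has $\sum_{j\le n'}y_j>n'/2$. For $f\le n/4$, this gives

$$\tau_f\ge\frac{n'/2-f}{3\sqrt{fn'}}\ge\frac1{12}\sqrt{\frac nf}.$$

The files $f>n/4$ have total popularity at most $\kappa^2T(n)$. For $i\ge2$, the files in $(n/2^{i+1},n/2^i]$ have total popularity at most $\kappa^{i+1}T(n)$, and each has $\tau_f\ge2^{i/2}/12$. Using (3) and $T(n)\le2m$, we obtain (5) with $\rho=A(\kappa)$.

*Parts (b) and (c).* Inequality (5) is invariant under scaling of $p$, so take $p_f=f^{-\alpha}$. Put

$$a=\frac{(1+\varepsilon)\alpha}{s},\qquad k_j=1+\frac ja,\qquad v_f(j)=\alpha\Big(\ln\frac{k_j}f\Big)_+,\qquad w(f|j)=\frac{v_f(j)-v_f(j-1)}s .$$

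The function $k\mapsto\sum_f(\ln(k/f))_+$ has derivative at most 1. Hence $\sum_fw(f|j)\le\alpha/(as)=1/(1+\varepsilon)$, and $w$ is a kernel.

We have $v_f(0)=0$ and $1-e^{-yc}\ge y(1-e^{-c})$ for $y\in[0,1]$. Telescoping over $j$ gives

$$1-e^{-s\tau_f}=\sum_je^{-s\sum_{i<j}w(f|i)y_i}\big(1-e^{-sw(f|j)y_j}\big)\ge\sum_jy_j\big(e^{-v_f(j-1)}-e^{-v_f(j)}\big).$$

Define $R(j)=\sum_fp_fe^{-v_f(j)}=\sum_f\min\{f^{-\alpha},k_j^{-\alpha}\}$. Multiplying the last inequality by $p_f$ and summing yields

$$\sum_fp_fe^{-s\tau_f}\le R(F)+\sum_j(1-y_j)\big(R(j-1)-R(j)\big).$$

The function $k\mapsto\sum_f\min\{f^{-\alpha},k^{-\alpha}\}$ decreases at rate at most $\alpha k^{-\alpha}$. Since $a\ge1$,

$$R(j-1)-R(j)\le\frac\alpha a\,k_{j-1}^{-\alpha}\le\alpha a^{\alpha-1}j^{-\alpha}.$$

By (3) and $e_f\le1$, we also have $e_f\le41^se^{-s\tau_f}$. Therefore

$$\sum_fp_fe_f\le41^s\big(\alpha a^{\alpha-1}m+R(F)\big).\tag{13}$$

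For (b), take $s=1$ and $\varepsilon$ with $(1+\varepsilon)^\alpha\le1.01$. By (4) and $F\ge2N+1$, we have $m\ge F^{1-\alpha}/2$. Thus $R(F)\le Fk_F^{-\alpha}\le2a^\alpha m$. The right side of (13) is at most $123\,a^\alpha m\le125\,\alpha^\alpha m$.

For (c), comparison with integrals gives

$$R(F)\le\frac{\alpha\,k_F^{1-\alpha}}{\alpha-1}\le\frac{\alpha a^{\alpha-1}F^{1-\alpha}}{\alpha-1},\qquad m\ge\sum_{j=N+2}^Fj^{-\alpha}\ge\frac{(N+2)^{1-\alpha}-F^{1-\alpha}}{\alpha-1}.$$

Substituting these bounds in (13) proves the claim. ∎

## Appendix II: Proofs for Section IV

### A. Proof of Lemma IV.1

We use two published results.

- For some $\varepsilon_0>0$, it is NP-hard to distinguish 3-colorable 5-regular graphs from 5-regular graphs in which every 3-coloring leaves at least a fraction $\varepsilon_0$ of the edges monochromatic [11].
- If a two-prover one-round game has bounded answer sets and value bounded away from 1, then the value of its $r$-fold parallel repetition decreases exponentially in $r$ [14].

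Given such a graph, let $e$ range over $r$-tuples of edges and $v$ over $r$-tuples of vertices. Write $v\sim e$ if each coordinate of $v$ is an endpoint of the corresponding edge of $e$. This incidence relation is biregular.

A label of $e$ properly colors each of its $r$ edges separately, so $e$ has $k=6^r$ labels. A label of $v$ colors its $r$ coordinates. The restriction map $\pi_{e,v}$ from labels of $e$ to labels of $v$ is $2^r$-to-one. For any $\eta>0$, the two results give a constant $r$ such that, in the NO case, every labeling is consistent on at most a fraction $\eta$ of the incident pairs.

Fix an integer $h\ge2$. The BSs are the pairs $(e,a)$, where $a$ is a label of $e$. The UEs are the tuples $(v,e_1,\dots,e_h,\zeta)$, where $e_i\sim v$ and $\zeta$ maps the labels of $v$ to $[h]$. Such a UE is covered by $(e_i,a)$ whenever $\zeta(\pi_{e_i,v}(a))=i$. Each of the $3^r$ labels of $v$ contributes its own $2^r$ neighbors, so the UE has exactly $k$ neighbors. The construction has polynomial size.

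*YES case.* Take a proper coloring and permute its colors separately in each coordinate. This gives $k$ consistent labelings, which partition the BSs. If one of them labels $v$ by $c$, then its BS at $e_{\zeta(c)}$ covers the UE.

*NO case.* A set containing a fraction $x$ of the BSs gives each $e$ a list $A_e$ of labels, of mean size $kx$. We may assume $kx\le\ln(1/\delta)$, since the claim is otherwise trivial.

Choose a uniformly random UE, so that each $e_i$ is uniform. For $\Lambda>0$, the probability that some list $A_{e_i}$ has more than $\Lambda$ labels is at most $h\ln(1/\delta)/\Lambda$.

For $i\ne i'$, the probability that $A_{e_i}$ and $A_{e_{i'}}$ both have at most $\Lambda$ labels and have intersecting projections is at most $\Lambda^2\eta$. To see this, label each $e$ randomly from its list. Independently, label each $v$ by projecting a random label from the list of a random neighbor. Use arbitrary labels for empty lists. The expected consistency is at least $\Lambda^{-2}$ times the probability in question.

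Outside these events, each projected label belongs to only one index $i$. The UE is then uncovered with probability at least $(1-1/h)^{\sum_i|A_{e_i}|}$ over the choice of $\zeta$. By Jensen's inequality, the uncovered fraction is at least

$$(1-1/h)^{hkx}-\frac{h\ln(1/\delta)}\Lambda-h^2\Lambda^2\eta.$$

Choose $h$ so that the first term is at least $e^{-kx}-\delta/3$ whenever $kx\le\ln(1/\delta)$. Then choose $\Lambda$, and finally $\eta$, so that each of the other terms is at most $\delta/3$. ∎

### B. Proof of Theorem IV.3

We use the unnormalized weights $p_f=f^{-\alpha}$. Fix $0<\xi<1/\alpha$ and an integer $H\ge3$. On the topologies of Lemma IV.1, take $F=HN$ and $\lambda=(\alpha/N)^\alpha$. Define

$$\psi(p)=\min_{r\ge0}\,(pe^{-r}+\lambda r)=\begin{cases}p,&p\le\lambda,\\ \lambda(1+\ln(p/\lambda)),&p>\lambda.\end{cases}$$

By (9), every allocation in the NO case has miss weight at least

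$$\sum_{\xi N<f\le F}\big(\psi(p_f)-\delta p_f\big)-\lambda N.$$

Divide by $N^{1-\alpha}$ and let $C\to\infty$. The limit is

$$\alpha^\alpha\int_\xi^{1/\alpha}\big(1-\alpha\ln(\alpha x)\big)dx+\int_{1/\alpha}^Hx^{-\alpha}dx-\alpha^\alpha-\delta\int_\xi^Hx^{-\alpha}dx.$$

Choose $\xi$ small and $H$ large, and then $\delta$ small. The expression becomes arbitrarily close to

$$\alpha^\alpha\Big(1+\frac1\alpha\Big)+\frac{\alpha^{\alpha-1}}{\alpha-1}-\alpha^\alpha=\frac{\alpha^\alpha}{\alpha-1}.$$

By (8), the YES case has miss weight at most $N^{1-\alpha}/(\alpha-1)$. For a sufficiently large constant $C$, the gap thus exceeds any given constant below $\alpha^\alpha$. Equation (7) transfers it to the delay. ∎

## Appendix III: Proof of Theorem V.1

We again use the weights $p_f=f^{-\alpha}$.

*Part (a).* The probabilities at one BS sum to at most

$$\int_0^N\min\Big\{1,\frac C{Lx}\Big\}dx=\frac CL(1+\ln\Delta+\ln L)\le C.$$

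So the rule can be implemented as in Step 3 of Algorithm 1.

Fix $u$ and $\ell<d_u(\emptyset)$. Suppose that an allocation attaining $d_u^*$ meets this deadline for $n$ files. Then $n\le N$, and the case $n=0$ is trivial. For $n\ge1$, the weight of the files that miss the deadline is at least $T(n)\ge2^{-\alpha}n^{1-\alpha}$, because $F\ge2n$.

Each BS belongs to at most $C$ of the $n$ sets that meet the deadline. For $f\le N$, give each of these sets weight $1/(Lf)$ and apply Lemma III.3. Under the random rule, the expected weight of the files that miss the deadline is at most

$$T(N)+41\sum_{f\le N}f^{-\alpha}e^{-n/(Lf)}.$$

Each summand is $O(\min\{f^{-\alpha},(n/L)^{-\alpha}\})$, so the sum is $O((n/L)^{1-\alpha})$. The whole expression is therefore $O(L^{\alpha-1})\,T(n)$. Integrating over $\ell$ proves (a).

*Part (b).* Write $\Delta=2^h$ with $h\ge8$. Take $C=h$ and place $\Delta$ BSs on a cycle. For each $k\in\{2,4,\dots,2^h\}$ and each starting position, create $\lceil k^{\alpha-1}\rceil$ UEs covered by the $k$ consecutive BSs from that position.

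Fix an allocation. Let $x_f$ be the fraction of BSs that store $f$, and let $n_k$ count the files with $kx_f>1/2$. Summing a geometric series for each file gives

$$\sum_k\frac{n_k}k\le4\sum_fx_f\le4h.$$

Hence $n_k\le8k$ for at least half of the $h$ values of $k$.

File $f$ reaches at most a fraction $kx_f$ of the UEs with $k$ neighbors. When $n_k\le8k$, their average miss weight is therefore at least $T(8k)/2=\Omega(k^{1-\alpha})$, since $F\ge16k$.

With dedicated caches, a UE with $k$ neighbors can have miss weight $T(kh)=O((kh)^{1-\alpha})$. Weighted by $\lceil k^{\alpha-1}\rceil$, the two totals are $\Omega(h)$ and $O(h^{2-\alpha})$. By (7), a large $d_B$ gives the ratio $\Omega(h^{\alpha-1})$.

*Part (c).* Keep $C=h$ and replace the cycle by disjoint full-coverage clusters. For each $k$, use one cluster with $k$ BSs and $\lceil k^{\alpha-1}\rceil$ UEs. The optimum now equals $d^{\rm FC}$. If every BS stores $f$ with probability $x_f$, then $f$ is present in cluster $k$ with probability at most $kx_f$. The calculation of part (b) applies unchanged. ∎
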